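# A Short Convergence Proof for Over-parameterized Gated ReLU Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Noy, Xu, Aflalo, Zelnik-Manor and Jin state that gradient descent fits $n$ examples in logarithmically many steps on a gated ReLU network of depth $L$, output dimension $d_y$ and width $\tilde\Omega(n^2Ld_y)$. We give a short proof of this guarantee, which needs only width $\tilde\Omega(n(n+L)d_y)$. One martingale estimate shows that the initial tangent kernel is close to a multiple of the identity, and one geometric series shows that it stays close. The printed statement needs three corrections, concerning the gates, the failure probability and the labels. We prove the corrected statement and show by counterexamples that each correction is necessary.

## 1 Introduction

Randomly initialized deep networks usually fit their training data, although their loss is not convex. Proofs of this for deep ReLU networks have asked for widths that are high powers of the sample size and the depth [2, 3]. For deep linear networks, a width nearly linear in the depth suffices [4].

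Noy et al. [1] studied an intermediate model, the *Gated ReLU* (GReLU) network, whose activation patterns are drawn once and then frozen. Their main theorem assumes depth $L=\Omega(\log n)$, width $m=\tilde\Omega(n^2Ld_y)$ and learning rate $d_x/(n^4L^3d_y)$. It asserts that, with probability $1-e^{-\Omega(\sqrt m)}$, the loss reaches $\epsilon$ within $O(\log(n^3L/(d_x\epsilon)))$ steps. Their argument uses seven lemmas and two further theorems. It expands each gradient step in powers of the learning rate, and tracks the spectra and pairwise correlations of all sub-networks during training.

In this work we track a single matrix, the Jacobian of the residual. Our contributions are the following.

- We prove the guarantee from Bernstein's inequality and nets, using no result of [1]. All probability estimates concern the initialization, and the analysis of training is one short induction.
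- We lower the required width from $\tilde\Omega(n^2Ld_y)$ to $\tilde\Omega(n(n+L)d_y)$.
- We identify where the printed statement fails. Most importantly, [1] defines its gates *recursively*, but analyzes gates computed *directly* from the input. We treat both. Logarithmic depth suffices for direct gates, while recursive gates need depth of order $n^{1/3}$.

Section 2 describes the model and Section 3 states the result. Section 4 gives the counterexamples, Section 5 states the four lemmas of the proof, and Section 6 discusses earlier work. Complete proofs are in the appendix.

| | Gates | Width | Depth | Failure probability |
|---|---|---|---|---|
| [1], as stated | recursive | $\tilde\Omega(n^2Ld_y)$ | $\Omega(\log n)$ | $e^{-\Omega(\sqrt m)}$ |
| Theorem 1 | direct | $\tilde\Omega(n(n+L)d_y)$ | $\Omega(\log n)$ | $e^{-\Omega(m/(n+L))}$ |
| Theorem 1 | recursive | $\tilde\Omega(n(n+L)d_y)$ | $\Omega(n^{1/3})$ | $e^{-\Omega(m/(n+L))}$ |

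*Table 1: Conditions for a constant-factor decrease of the loss per iteration.*

## 2 Preliminaries

**Notations.** We write $\|\cdot\|$ for the Euclidean or spectral norm, $\circ$ for the entrywise product and $[v]^+$ for the positive part. We set $D(v)=\mathrm{diag}(\mathbf 1_{v>0})$. A tuple of matrices has norm $\|V\|^2=\sum_k\|V_k\|_F^2$. The $\psi_1$-norm of a random variable $\xi$ is the least $K$ with $\mathbb Ee^{|\xi|/K}\le2$. Positive constants $c,C$ may change from line to line and depend only on the number $\delta$ in Assumption 1.

### 2.1 Problem Setup

The data are unit vectors $x_i\in\mathbb R^{d_x}$ with labels $y_i\in\mathbb R^{d_y}$, for $1\le i\le n$. The weights are $W_0\in\mathbb R^{m\times d_x}$, $W_1,\dots,W_L\in\mathbb R^{m\times m}$ and $W_{L+1}\in\mathbb R^{d_y\times m}$. These and the gate matrices $\Psi_1,\dots,\Psi_L$ are initialized with independent $\mathcal N(0,2/m)$ entries. Put
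$$f_i(W)=W_{L+1}D_L^iW_L\cdots D_1^iW_1D_0^iW_0x_i,\qquad \ell(W)=\frac12\sum_i\|\sigma f_i(W)-y_i\|^2,\qquad\sigma=\frac m{\sqrt{d_xd_y}}.$$
This is the model of [1], with the scales of the two outer layers collected in $\sigma$.

The first gate is $D_0^i=D(W_0x_i)$. The others follow one of two rules.

- **Recursive gates**, defined in [1, Section 2.1]: $D_k^i=D(z_k^i)$, where $z_0^i=[W_0x_i]^+$ and $z_k^i=[\Psi_kz_{k-1}^i]^+$.
- **Direct gates**, analyzed in [1, Lemma 4]: $D_k^i=D(\Psi_kx_i)$, where $\Psi_k\in\mathbb R^{m\times d_x}$.

Only $W=(W_1,\dots,W_L)$ is trained, by $W^{t+1}=W^t-\eta\nabla\ell(W^t)$. We write $\ell_t=\ell(W^t)$.

## 3 Main Theory

**Assumption 1 (separated inputs).** For a fixed $\delta<1$, we have $|x_i^\top x_j|\le\delta$ whenever $i\ne j$.

**Assumption 2 (bounded labels).** For every $i$, $\|y_i\|^2\le m/d_x$.

The proof in [1] takes $\delta\le1/3$. Its label assumption is printed without the square, but is used with the square to bound $\ell_0$.

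**Theorem 1.** *Let Assumptions 1 and 2 hold. Suppose that $L\ge C\log(2n)$ for direct gates, or $L\ge Cn^{1/3}$ for recursive gates, and that*
$$m\ge C(n+L)(nd_y+\log L).\tag1$$
*Let $\eta=s\,d_xd_y/(m^2L)$ with $0<s\le1$. Then, with probability at least $1-e^{-cm/(n+L)}$, the iterates converge to a global minimum and*
$$\ell_t\le e^{-st}\ell_0\le e^{-st}\frac{m^2}{d_xd_y}\qquad\text{for all }t\ge0.\tag2$$

The proof is in Section 8.5. Two remarks recover the bounds of [1].

**Remark 1 (width and probability).** Condition (1) follows from $m\ge Cn^2Ld_y\log(2L)$. It implies $m\ge n^2$, so the failure probability is at most $\exp(-c\min\{\sqrt m,m/L\})$. This is the stated $e^{-\Omega(\sqrt m)}$ whenever $L=O(\sqrt m)$.

**Remark 2 (learning rate and iterations).** The proof in [1] uses our $\eta$ with a constant $s$, and then substitutes $m=\tilde\Theta(n^2Ld_y)$. The same substitution here gives
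$$\eta=\tilde\Theta\Big(\frac{d_x}{n^4L^3d_y}\Big),\qquad \ell_T\le\epsilon\quad\text{for}\quad T=O\Big(\log\frac{n^3L}{d_x\epsilon}\Big).$$
Indeed, once $\epsilon\le n^2/(d_xd_y)$, the number $X=n^3L/(d_x\epsilon)$ is at least $nLd_y$, so $\ell_0/\epsilon\le m^2X\le X^{O(1)}$. When $m=n^2Ld_y$ satisfies (1), the choice $s=1$ gives exactly the printed learning rate.

## 4 Properties

Theorem 1 restricts the printed statement in three places. We now show that its conclusion, which is also what the proof in [1] aims at, fails if any restriction is dropped. These results are proved in Section 9 and are not used in the proof of Theorem 1.

First, recursive gates of logarithmic depth do not give a constant rate, whatever the value of $s$.

**Proposition 2 (depth).** *Take recursive gates, orthonormal inputs and zero labels. Fix $s>0$, $t$, $L$ and $n\ge CL^3$. Let $d_y\to\infty$ and $m/d_y\to\infty$, for example with $m=n^2Ld_y\lceil\log d_y\rceil$. Then, with probability tending to one,*
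$$\ell_t\ge\frac1{2n}e^{-CtL^3/n}\,\ell_0.$$

Second, the probability $1-e^{-\Omega(\sqrt m)}$ is unattainable for very deep networks.

**Proposition 3 (probability).** *Take either gate rule, $n=d_x=d_y=1$, $y_1=0$ and $0<s\le1$. Let (1) hold with $L/\sqrt m\to\infty$. Then, with probability at least $e^{-o(\sqrt m)}$, we have $\ell_t\ge(1-o(1))^t\ell_0>0$ for all $t$.*

Third, the square in Assumption 2 is needed.

**Proposition 4 (labels).** *Take either gate rule, $n=d_x=1$ and $\|y_1\|=m/d_x$. Fix $s>0$, $L\ge3$ and $d_y>16/s^2$. As $m\to\infty$, the probability that the iterates converge to a zero of the loss tends to zero.*

## 5 Main Theory Proof Sketch

Let $r(W)=(f_i(W)-y_i/\sigma)_i\in\mathbb R^{nd_y}$, and let $J(W)$ be its Jacobian. Write $r^t=r(W^t)$ and $J_0=J(W^0)$. Then $\ell=\sigma^2\|r\|^2/2$, and the update is
$$W^{t+1}=W^t-\frac sLJ(W^t)^\top r^t.\tag3$$
The aim is to show that $JJ^\top\approx LI$ on a ball that the iterates never leave.

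Call an event *likely* if it fails with probability at most $e^{-cm/(n+L)}$. The constant in (1) is chosen last, so an intersection of $L^Ce^{Cnd_y}$ likely events is again likely.

At initialization, define the forward vectors and their Gram matrices by
$$g_1^i=[W_0x_i]^+,\qquad g_{k+1}^i=D_k^iW_kg_k^i,\qquad G_k=[g_k^1,\dots,g_k^n],\qquad A_k=G_k^\top G_k.$$
The gates enter through their overlaps
$$(Q_k)_{ij}=\tfrac2m\mathrm{Tr}(D_k^iD_k^j),\qquad P_{a,b}=Q_a\circ\cdots\circ Q_{b-1},$$
where $P_{a,a}$ is the all-ones matrix.

**Lemma 1 (gates).** *Put $p_k=(1-\arccos(\delta)/\pi)^{k-1}$ for direct gates and $p_k=k^{-3}$ for recursive gates. It is likely that $\|g_1^i\|^2\in[0.99,1.01]$ for all $i$, and that*
$$(P_{a,b})_{ii}\in[0.99,1.01],\qquad(P_{a,b})_{ij}\le Cp_b/p_a\qquad(i\ne j,\ 1\le a\le b\le L+1).\tag4$$

From now on we condition on such gates and on $W_0$. Both sequences satisfy
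$$p_1=1,\qquad p_k/8\le p_{k+1}\le p_k.\tag5$$
Moreover $\sum_kp_k\le C$, and the depth assumption makes $np_{L+1}$ smaller than any prescribed constant.

The next lemma is the core of the proof. Noise created at layer $l$ has size proportional to $\|A_l\|$, which is at most of order $1+np_l$. By layer $k$, the gates have damped its off-diagonal part by $p_k/p_l$, so the large factor $np_l$ becomes $np_k$.

**Lemma 2 (Gram matrices).** *Consider a chain $g_{k+1}^i=D_k^iW_kg_k^i$ of at most $L$ steps, with independent $\mathcal N(0,2/m)$ weights and fixed gates satisfying (4) and (5). Let the starting vectors be fixed, of any dimension, with $\|g_1^i\|^2\le1.01$. Fix $k$, numbers $\zeta,\gamma\in[0,1]$, and a symmetric $R$ with $|R_{ii}|\le1$ and $|R_{ij}|\le\gamma$ for $i\ne j$. With probability at least $1-Le^{Cn-c\zeta^2m/L}$:*

*(a) $\|g_l^i\|^2\le3$ and $\|A_l\|\le C(1+np_l)$ for all $i,l$;*

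*(b) $\|R\circ(A_k-\mathbb EA_k)\|\le\zeta(1+\gamma np_k)$.*

Applying it forwards, backwards and to single vectors gives everything we need at initialization. Put $Z_{k,l}^i=D_k^iW_k\cdots W_{l+1}D_l^i$ for $1\le l\le k\le L$, and $F_k^i=W_{L+1}Z_{L,k}^i$.

**Lemma 3 (initialization).** *For any constant $\kappa>0$, the following are likely:*

*(i) $\|J_0J_0^\top/L-I\|\le1/4$;*

*(ii) $\sum_k\|A_k\|\le C(n+L)$, $\|F_k^i\|\le C$ and $\|Z_{k,l}^i\|\le C\sqrt L$ for all $i,k,l$, with $C$ independent of $\kappa$;*

*(iii) $\|r^0\|\le\kappa/\sqrt{n+L}$.*

The rest is deterministic.

**Lemma 4 (stability).** *If (ii) holds and $\|V\|\le c/L$, then $\|J(W^0+V)-J_0\|\le CL\sqrt{n+L}\,\|V\|$.*

Thus the residual contracts as long as the iterates stay within $c/\sqrt{L(n+L)}$ of $W^0$. Their total path length is then at most $4\|r^0\|/\sqrt L$, so by (iii) they do stay there.

## 6 Related Work

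**Gated networks.** Fiat et al. [5] separated the gates from the trained weights. Lakshminarayanan and Singh [6] expressed the expected tangent kernel of a deep gated network as an entrywise product involving gate overlaps, and observed that depth whitens it. They bound the variance of its entries, whereas Lemma 2 gives spectral bounds with exponential tails. We know of no treatment of the theorem of [1] other than the original.

**Convergence near initialization.** The closest model for our proof is the analysis of deep linear networks by Du and Hu [4]. The block decomposition that bounds $Z_{k,l}^i$ comes from [2, 4]. Expanding a perturbed matrix product into a geometric series appears in [4], and both devices are also used in [1]. Our final induction is the standard lazy-training argument [7, 8], in the averaged-Jacobian form of Oymak and Soltanolkotabi [9]. The simplification comes from Lemma 2 and from applying the expansion once, to the whole residual.

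**Depth effects.** The Gaussian ReLU moments in Section 8.1 are due to Cho and Saul [10]. The decay of angles like $1/k$ is known at infinite width [11]. Finite-width analyses appear in [12], which also uses martingales, and in [13]. Hanin and Nica [14] identified $L/m$ as the parameter governing kernel fluctuations. Proposition 4 uses the familiar fact that gradient descent avoids unstable fixed points [15, 16].

## 7 Conclusions and Future Work

Fast convergence of GReLU networks follows from one concentration estimate and one perturbation bound. The gate rule determines the required depth through the decay of the overlaps. We do not know whether the term $n^2d_y$ in the width is necessary.

# Appendix

## 8 Proofs for Section 5

Standard facts on nets and Bernstein's inequality (Lemma 5) are collected in Section 10.

### 8.1 Proof of Lemma 1

Fix $i\ne j$. Let $\theta_k$ be the angle between the two vectors to which $\Psi_k$ is applied, with $\Psi_0=W_0$, and put $q_k=1-\theta_k/\pi$. Assumption 1 and the nonnegativity of the $z_k^i$ give $q_k\ge c$. To keep the angles defined, replace any vanishing $z_k^i$ by a coordinate vector. This changes the process with probability at most $n(L+1)2^{-m}$.

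Given the earlier layers, $(Q_k)_{ii}$ and $(Q_k)_{ij}$ are averages of $m$ independent bounded variables, with means $1$ and $q_k$. Similarly, $\|g_1^i\|^2$ is an average of $m$ independent variables of mean $1$ and bounded $\psi_1$-norm. Lemma 5(b) therefore gives the bounds on $\|g_1^i\|^2$ and $(P_{a,b})_{ii}$, together with
$$(P_{a,b})_{ij}\le1.01\,q_a\cdots q_{b-1}.$$
For direct gates $\theta_k\ge\arccos\delta$, and the proof is complete.

For recursive gates we must show that $q_a\cdots q_{b-1}\le C(a/b)^3$. Let $z,z'$ be the normalized inputs of $\Psi_k$, and put $u=[\Psi_kz]^+$ and $u'=[\Psi_kz']^+$. Define
$$X_k=\frac{\|u-u'\|^2}{\|z-z'\|^2},\qquad Y_k=\frac{\|u\|^2+\|u'\|^2}2,\qquad U_k=\frac{\|u\|^2-\|u'\|^2}{\|z-z'\|},$$
with $X_k=1$ and $U_k=0$ if $z=z'$. Since ReLU is 1-Lipschitz, each is conditionally an average of $m$ independent variables of bounded $\psi_1$-norm. The identity $\mathbb E\langle u,u'\rangle=(\sin\theta_k+(\pi-\theta_k)\cos\theta_k)/\pi$ from [10] shows that their means are $\mu(\theta_k)$, $1$ and $0$, where
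$$\mu(\theta)=1-\frac{\int_0^\theta t\sin t\,dt}{\pi\int_0^\theta\sin t\,dt}\ \ge\ 1-\frac{2\theta}{3\pi}\ \ge\ \Big(1-\frac\theta\pi\Big)^{2/3}.\tag6$$
The first inequality holds because $\sin t/t$ decreases, and the second by concavity.

By Lemma 5, it is likely that all products of consecutive $X_k/\mu(\theta_k)$, and of consecutive $Y_k$, lie in $[0.99,1.01]$, and that all $U_k^2\le1/(8L+8)$. In particular $X_k\ge1/4$ and $\|u\|+\|u'\|\ge1$. Therefore
$$2Y_k(1-\cos\theta_{k+1})\ge\|u-u'\|^2-(\|u\|-\|u'\|)^2\ge2(1-\cos\theta_k)X_k(1-4U_k^2).$$
Put $\omega_k=(q_0\cdots q_{k-1})^{-1/3}$. Multiplying these inequalities, and using (6) and $1-\cos\theta\asymp\theta^2$, gives $\theta_b\omega_b\ge c\,\theta_a\omega_a$ for $0\le a\le b$.

The increments $\Delta_k=\omega_{k+1}-\omega_k\asymp\theta_k\omega_k$ thus satisfy $\Delta_b\ge c\Delta_a$ and $\Delta_0\ge c$. For $1\le a<b$ it follows that $\omega_a=1+\sum_{k<a}\Delta_k\le Ca\Delta_a$, and so
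$$\omega_b\ge\omega_a+c(b-a)\Delta_a\ge c\,\omega_a\,b/a.$$
Hence $q_a\cdots q_{b-1}=(\omega_a/\omega_b)^3\le C(a/b)^3$. ∎

### 8.2 Proof of Lemma 2

Let $w_{l\nu}^\top$ be row $\nu$ of $W_l$, and let $d_{l\nu}=((D_l^i)_{\nu\nu})_i\in\mathbb R^n$. Then
$$A_{l+1}=\sum_{\nu=1}^m(d_{l\nu}d_{l\nu}^\top)\circ(G_l^\top w_{l\nu}w_{l\nu}^\top G_l),$$
which has conditional mean $Q_l\circ A_l$. So $\mathbb EA_l=P_{1,l}\circ A_1$, and (4) gives $\|\mathbb EA_l\|\le C_0(1+np_l)$ for a constant $C_0$. Call layer $l$ *good* if $\max_i\|g_l^i\|^2\le3$ and $\|A_l\|\le(C_0+1)(1+np_l)$.

Telescoping gives $A_k-\mathbb EA_k=\sum_{l<k}P_{l+1,k}\circ(A_{l+1}-Q_l\circ A_l)$. Hence, for a unit vector $\alpha$,
$$\alpha^\top\big(R\circ(A_k-\mathbb EA_k)\big)\alpha=\sum_{l<k}\sum_\nu\Big(w_{l\nu}^\top M_{l\nu}w_{l\nu}-\tfrac2m\mathrm{Tr}M_{l\nu}\Big),$$
where
$$M_{l\nu}=G_l\big(\alpha\alpha^\top\circ R\circ P_{l+1,k}\circ d_{l\nu}d_{l\nu}^\top\big)G_l^\top.$$
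The diagonal entries of the middle factor have total absolute value at most $2$. Its off-diagonal part has Frobenius norm at most $C\gamma p_k/p_l$. If layer $l$ is good, then
$$\|M_{l\nu}\|_F\le2\max_i\|g_l^i\|^2+C\gamma\frac{p_k}{p_l}\|A_l\|\le C(1+\gamma np_k).$$

Delete the terms whose layer is not good. Goodness of layer $l$ is decided before $W_l$ is revealed, so the resulting terms are martingale differences. Their conditional $\psi_1$-norms are at most $C(1+\gamma np_k)/m$. Apply Lemma 5(a) on a net of vectors $\alpha$. Outside an event of probability $2\cdot9^ne^{-c\zeta^2m/L}$, inequality (b) holds provided all layers before $k$ are good.

Use this also with $\zeta=1$, for every $k$, and for $(R,\gamma)=(\mathbf 1\mathbf 1^\top,1)$ and $(e_ie_i^\top,0)$, $1\le i\le n$. These instances show that a layer is good whenever all earlier layers are. So all layers are good, which proves both (a) and (b). ∎

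### 8.3 Proof of Lemma 3

**(i)** Fix a unit vector $v=(\alpha_iu_i)_i\in\mathbb R^{nd_y}$, where $\|\alpha\|=\|u_i\|=1$. Define backward vectors by $h_{L+1}^i=u_i$ and $h_k^i=D_k^iW_{k+1}^\top h_{k+1}^i$, and let $B_k$ be their Gram matrices. Then
$$\|J_0^\top v\|^2=\sum_{k=1}^L\Big\|\sum_i\alpha_ih_k^i(g_k^i)^\top\Big\|_F^2=\sum_{k=1}^L\alpha^\top(A_k\circ B_k)\alpha.$$
The matrices $A_k$ and $B_k$ are independent, and
$$\mathbb EA_k\circ\mathbb EB_k=P_{1,L+1}\circ A_1\circ B_{L+1}.$$
By Lemma 1, this matrix is within $0.03+Cnp_{L+1}\le0.1$ of $I$ in spectral norm.

The reversed gates satisfy (4) and (5), with $\bar p_k=p_{L+1}/p_k$ as the value attached to $h_k$. So Lemma 2 applies to the backward chain. Applied to one or two examples at a time, it gives $(B_k)_{ii}\le3$ and $|(B_k)_{ij}|\le C\max\{\bar p_k,\zeta\}$ for $i\ne j$. Now write
$$A_k\circ B_k-\mathbb EA_k\circ\mathbb EB_k=B_k\circ(A_k-\mathbb EA_k)+\mathbb EA_k\circ(B_k-\mathbb EB_k).$$
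For the first term, condition on $B_k$ and use Lemma 2(b) with $R=B_k/C$ and $\gamma=\max\{\bar p_k,\zeta\}$. For the second, use it backwards with $R=\mathbb EA_k/C$ and $\gamma=p_k$. This gives
$$\|A_k\circ B_k-\mathbb EA_k\circ\mathbb EB_k\|\le C\zeta(1+np_{L+1})+C\zeta^2np_k.\tag7$$

Take $\zeta=\zeta_0\sqrt{L/(n+L)}$ with a small constant $\zeta_0$. Then all these events are likely, and the average of (7) over $k$ is at most $C\zeta_0\le0.025$. Thus $|v^\top(J_0J_0^\top/L-I)v|\le1/8$. A net of $9^{nd_y}$ vectors $v$ gives (i).

**(ii)** The first bound follows from Lemma 2(a) and $\sum_kp_k\le C$. Since $(F_k^i)^\top u_i=h_k^i$, the second follows from Lemma 2(a) and a net in $\mathbb R^{d_y}$.

For the third, Lemma 2(a) with one example shows that a fixed unit vector $u$ has $\|Z_{k,l}^iu\|^2\le3$, except with probability $CLe^{-cm/L}$. Split the columns of $Z_{k,l}^i$ into $O(L)$ blocks of at most $c'm/L$ columns, where $9^{c'}\le e^{c/2}$. By a net for each block, it is likely that every block has norm at most $2\sqrt3$. The squared norm of the matrix is at most the sum of the squared norms of its blocks, which is $O(L)$.

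**(iii)** The initial outputs form the matrix $W_{L+1}G_{L+1}$. Given $G_{L+1}$, its rows are independent $\mathcal N(0,\frac2mA_{L+1})$ vectors, and it is likely that $\|A_{L+1}\|\le C$. On that event, $\sum_i\|f_i\|^2$ is stochastically dominated by $C\chi^2_{nd_y}/m$. The bound $\Pr(\chi^2_N>x)\le2^{N/2}e^{-x/4}$ makes it likely that this sum is at most $\kappa^2/(4(n+L))$. By Assumption 2 and (1), the same bound holds for $\sum_i\|y_i\|^2/\sigma^2\le nd_y/m$. ∎

### 8.4 Proof of Lemma 4

Multiplying out gives $r(W^0+V)=r^0+\sum_{a=1}^L\Phi_a(V,\dots,V)$, where $\Phi_a$ is the multilinear map
$$\Phi_a(V^1,\dots,V^a)_i=\sum_{k_1<\dots<k_a}F_{k_a}^iV_{k_a}^aZ_{k_a-1,k_{a-1}}^i\cdots Z_{k_2-1,k_1}^iV_{k_1}^1g_{k_1}^i.$$
By (ii), each summand, viewed as a vector over all examples, has norm at most
$$C(C\sqrt L)^{a-1}\|V_{k_1}^1G_{k_1}\|_F\prod_{j\ge2}\|V_{k_j}^j\|_F.$$
Cauchy–Schwarz and (ii) give $\sum_k\|V_k\|_F\le\sqrt L\|V\|$ and $\sum_k\|V_kG_k\|_F\le C\sqrt{n+L}\,\|V\|$. Hence $\|\Phi_a\|\le C\sqrt{n+L}\,(CL)^{a-1}$. Since $\Phi_1=J_0$, for $\|V\|\le c/L$ we obtain
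$$\|J(W^0+V)-J_0\|\le C\sqrt{n+L}\sum_{a\ge2}a(CL\|V\|)^{a-1}\le CL\sqrt{n+L}\,\|V\|.\qquad∎$$

### 8.5 Proof for Theorem 1

Work on the events of Lemmas 1 and 3. Let $\mathcal B$ be the closed ball of radius $4\kappa/\sqrt{L(n+L)}$ about $W^0$. For a small enough constant $\kappa\le1$, Lemma 4 gives $\|J-J_0\|\le\sqrt L/10$ on $\mathcal B$. Together with (i), this implies
$$\|J(W)\|\le2\sqrt L,\qquad\|J(W')J(W)^\top/L-I\|\le\tfrac12\qquad(W,W'\in\mathcal B).$$

Suppose that $W^j\in\mathcal B$ and $\|r^j\|\le(1-s/2)^j\|r^0\|$ for all $j\le t$. By (3),
$$\sum_{j\le t}\|W^{j+1}-W^j\|\le\frac{2s}{\sqrt L}\sum_{j\le t}\|r^j\|\le\frac{4\|r^0\|}{\sqrt L},$$
so (iii) gives $W^{t+1}\in\mathcal B$. Let $\bar J$ be the average of $J$ on the segment from $W^t$ to $W^{t+1}$. Then
$$r^{t+1}=\Big(I-\frac sL\bar JJ(W^t)^\top\Big)r^t,\tag8$$
and this matrix has norm at most $(1-s)+s/2$. This closes the induction.

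It follows that $\ell_t\le(1-s/2)^{2t}\ell_0\le e^{-st}\ell_0$, and (iii) gives $\ell_0\le\sigma^2$. The path has finite length, so it converges to a zero of the loss. ∎

## 9 Proofs for Section 4

### 9.1 Proof for Proposition 2

All limits are in probability. By the law of large numbers, the angles converge to the sequence given by $\theta_0=\pi/2$ and $1-\cos\theta_{k+1}=\mu(\theta_k)(1-\cos\theta_k)$. Likewise,
$$P_{1,L+1}\circ A_1\to H=(1-\rho)I+\rho\mathbf 1\mathbf 1^\top,\qquad\rho=\frac1\pi\prod_{k=1}^L\Big(1-\frac{\theta_k}\pi\Big).$$
Since $\mu(\theta)<1$ for $\theta>0$, the $\theta_k$ decrease to zero. Expanding (6) gives $1/\theta_{k+1}=1/\theta_k+1/(3\pi)+O(\theta_k)$. Thus $\theta_k=3\pi/k+O(k^{-2}\log(2k))$, and $\rho\ge cL^{-3}$.

Lemma 3(ii) and inequality (7) do not use the depth assumption. Since $d_y=o(m)$, applying (7) on a net with arbitrarily small fixed $\zeta$ gives $\|J_0J_0^\top/L-H\otimes I\|\to0$. Lemma 2 gives $A_{L+1}\to H$, and hence $\|r^0\|\to0$. The weights therefore move by $o(1)$ in $t$ steps, so Lemma 4 and (8) yield
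$$r^t=\big((I-sH)^t\otimes I\big)r^0+o(\|r^0\|).$$

The eigenvalues of $H$ are $1-\rho>1/2$ and $\Lambda=1+(n-1)\rho\ge cn/L^3\ge4$. One of them, $\lambda$, satisfies $|1-s\lambda|\ge1-2/\Lambda$: take $\Lambda$ if $s\ge2/\Lambda$, and $1-\rho$ otherwise. Let $e$ be a corresponding eigenvector. The $d_y$ output rows are conditionally independent $\mathcal N(0,\frac2mA_{L+1})$ vectors. So the fraction of $\|r^0\|^2$ in $e\otimes\mathbb R^{d_y}$ tends to $\lambda/n>1/(2n)$, and the claim follows. ∎

### 9.2 Proof for Proposition 3

For one example, direct gates are independent fair bits. Recursive gates have the same law on the event that no layer is entirely closed, which contains the event constructed below.

Put $\lambda=(L/\sqrt m)^{1/4}$. Let $\Pr'$ be the law under which each gate in layers $1,\dots,L$ is instead open with probability $\frac12e^{-\lambda/L}$. Its relative entropy with respect to the original law is $K=O(m\lambda^2/L)=o(\sqrt m)$.

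Under $\Pr'$, Lemma 5(b) makes it likely that the rescaled gates $e^{\lambda/(2L)}D_k$ satisfy (4). Their entries are eventually at most $1.001$, so Sections 8.2–8.5 apply to them unchanged. Rescaling multiplies $f$ by $e^{\lambda/2}$. As the label is zero, our iterates are those of the rescaled network with parameter $se^{-\lambda}$. By (8),
$$\ell_t\ge(1-2e^{-\lambda})^{2t}\ell_0>0\qquad\text{for all }t$$
on an event $E$ with $\Pr'(E)\ge1/2$. The data-processing inequality gives $\Pr'(E)\log(1/\Pr(E))\le K+\log2$. Hence $\Pr(E)\ge e^{-2K}/4$. ∎

### 9.3 Proof for Proposition 4

Define $g_k$ and $h_k$ at an arbitrary $W$, with $h_{L+1}=y_1/m$. The vectors $g_1$ and $h_L$ are not trained, and with probability tending to one both have squared norm at least $1/2$. At a zero of the loss, $\langle h_k,g_{k+1}\rangle=\|y_1\|/\sigma=\sqrt{d_y}$ for every $k$. The AM–GM inequality gives
$$\frac{\|J\|^2}L\ge\frac1L\sum_{k=1}^L\|h_k\|^2\|g_k\|^2\ge\Big(\frac{d_y^{L-1}}4\Big)^{1/L}\ge\frac{\sqrt{d_y}}2>\frac2s.$$
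So at every zero, the derivative $I-\frac sLJ^\top J$ of the update map is symmetric and has an eigenvalue below $-1$.

Let $S$ be the span of its eigenvectors with eigenvalues below $-1$, and consider two orbits in a small ball about this zero. If their difference is at least as large along $S$ as along $S^\perp$, it remains so and grows geometrically. The set of points whose orbits stay in the ball therefore meets each line parallel to $S$ at most once, and is null.

Countably many such balls cover the zeros. The update map is polynomial and, since $L\ge3$, has derivative $I$ at $W=0$. Its Jacobian determinant is thus nonzero almost everywhere, so preimages of null sets are null. Hence almost no initialization converges to a zero. ∎

## 10 Auxiliary Lemmas

We use three textbook facts [17, Sections 2.7, 4.4 and 6.2].

- The unit sphere of $\mathbb R^d$ has a net of at most $9^d$ points over which $\|M\|\le2\max\|Mv\|$ for every matrix $M$, and $\|M\|\le2\max|v^\top Mv|$ for every symmetric $M$.
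- If $w\sim\mathcal N(0,\frac2mI)$ and $M$ is symmetric, then $w^\top Mw-\frac2m\mathrm{Tr}M$ has $\psi_1$-norm at most $C\|M\|_F/m$.
- A centered variable $\xi$ of $\psi_1$-norm at most $K$ satisfies $\mathbb Ee^{\lambda\xi}\le e^{C\lambda^2K^2}$ for $|\lambda|\le c/K$.

**Lemma 5 (Bernstein).**

*(a) Let $b\ge1$, and let $S$ be a sum of at most $bm$ martingale differences with conditional $\psi_1$-norms at most $K/m$. Then $\Pr(|S|>\zeta K)\le2e^{-c\zeta^2m/b}$ for $0\le\zeta\le1$.*

*(b) Let $(X_k)$ be an adapted sequence of at most $L+1$ terms. Suppose that, given the past, $X_k$ is an average of $m$ independent variables of $\psi_1$-norm at most $C$, and has mean $\mu_k\ge c$. Then, except with probability $CL^2e^{-cm/L}$, every product of consecutive ratios $X_k/\mu_k$ lies in $[0.99,1.01]$.*

*Proof.* (a) Iterating the third fact gives $\mathbb Ee^{\lambda S}\le e^{Cb\lambda^2K^2/m}$ for $|\lambda|\le cm/K$. Apply Markov's inequality with $\lambda=\pm c'\zeta m/(bK)$, where $c'$ is small.

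(b) Put $e_k=X_k/\mu_k-1$. By (a) and a union bound, outside an event of the stated probability every sum of consecutive $e_k$ is at most $10^{-3}$ in absolute value, and every $e_k^2\le10^{-3}/(L+1)$. Now use $|\log(1+e_k)-e_k|\le e_k^2$. ∎
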